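\documentclass[paper=A4,fontsize=12pt]{scrartcl}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Onsager-Machlup Functions and Boundary Values of Wetterich's Equation on Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
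\maketitle

\begin{abstract}
Wetterich's equation links the convex conjugate of the cumulant-generating function of a measure to a classical action, the Onsager-Machlup function of the measure.
We determine which classical actions occur, answering a question of Ziebell for measures on Hilbert spaces.
A function on an unconditionally embedded Banach space is an Onsager-Machlup function if and only if it is of the first Baire class and the Kolmogorov widths of the embedding are $o(n^{-1/2})$.
A function of the first Baire class on an embedded Hilbert space is a boundary value of the flow if and only if the embedding is Hilbert-Schmidt.
In particular, the $\phi^4$ action occurs in every dimension, whereas the total variation is not the Onsager-Machlup function of any measure on $L^2$.
\end{abstract}

\section{Introduction}
Fischer and Ziebell \cite{FZ25} extended the duality between Tikhonov well-posedness and differentiability to asymmetrically normed spaces and applied it to the convex conjugate of a cumulant-generating function.
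In quantum field theory this conjugate is the effective action.
Building on their work, Ziebell \cite{Zie25} showed under suitable conditions that Wetterich's equation \cite{Wet93} leads from the effective action of a measure to its Onsager-Machlup function, which plays the role of the classical action.
He also posed the reverse problem: which functions on an affine space are Onsager-Machlup functions?
He regards this as the problem of quantisation and suggests that the solvability of the flow equation with a given boundary value might decide whether an action is trivial.

Earlier work starts from a measure and computes its action.
This has been done for Gaussian measures \cite{Bog98}, for continuous densities with respect to them \cite{DLSV13,Zie23}, for product measures \cite{AKLS22} and for angular Gaussian measures \cite{LST26}.
We know of no previous characterisation of the functions that can arise.

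We give such characterisations on a Hilbert space $X$, with multiples of the squared norm as regulators.
Apart from membership of the first Baire class, the only obstruction is the size of the domain, and there are two different sharp thresholds.
If the domain is a dense embedded Hilbert space $H$ and the embedding has singular values $a_n$, they read as follows.
\begin{itemize}
\item A function of the first Baire class on $H$ is an Onsager-Machlup function if and only if $na_n^2\to0$ (Theorem~\ref{thm:OM}, which also covers Banach domains such as Besov spaces).
\item It is a boundary value of the flow if and only if $\sum_na_n^2<\infty$ (Theorem~\ref{thm:HS}).
\end{itemize}
In the second case the measures with a given boundary value are dense, in total variation, among those absolutely continuous with respect to a Gaussian measure (Theorem~\ref{thm:Gauss}).
Thus the boundary value problem alone neither selects a theory nor detects triviality.
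Beforehand, a well-posedness argument in the spirit of \cite{FZ25} shows that the flow equation holds for every measure on $X$ (Theorem~\ref{thm:flow}).

\section{Preliminaries}
\subsection{Onsager-Machlup Functions and Boundary Values}
Throughout, $X$ is a real, separable, infinite-dimensional Hilbert space and a \textbf{measure} is a finite non-zero Borel measure on $X$.
Given an orthonormal basis $(e_i)$, we write $x_i=\ip{x}{e_i}$, let $P_n$ be the projection onto the first $n$ coordinates and set $Q_n=1-P_n$.
The \textbf{relative entropy} of a probability measure $\rho$ is $\Ent(\rho|\mu)=\int\ln(\mathrm{d}\rho/\mathrm{d}\mu)\dd\rho$, or $\infty$ if there is no density.
For a measure $\mu$ and $t,k>0$, put
\begin{align*}
m_\mu(y,t)&=\mu\{x:\norm{x-y}^2\le t\}\,,&
F_k(y)&=-\ln\int e^{-k\norm{x-y}^2/2}\dd\mu(x)\,,\\
W_k(\phi)&=\ln\int e^{\ip{\phi}{x}-k\norm{x}^2/2}\dd\mu(x)\,,&
\Gamma_k(y)&=W_k^*(y)-\frac k2\norm{y}^2\,,
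\end{align*}
where $W_k^*(y)=\sup_{\phi\in X}[\ip{\phi}{y}-W_k(\phi)]$.
The function $\Gamma_k$ is the \textbf{effective average action}.
Choosing $\phi=ky$ shows that $\Gamma_k\ge F_k$.

\begin{definition}
Let $D\subseteq X$ and let $S:D\to(-\infty,\infty]$ be \textbf{proper}, i.e. $\dom S=\{S<\infty\}$ is non-empty.
Then $S$ is an \textbf{Onsager-Machlup function} of $\mu$ on $D$ if there is a positive function $c$ with
\begin{equation}\label{eq:OM}
\lim_{t\searrow0}\frac{m_\mu(y,t)}{c(t)}=e^{-S(y)}\qquad\text{for all }y\in D\,.
\end{equation}
It is a \textbf{boundary value} of $\mu$ on $D$ if there are real constants $\kappa_k$ with $\lim_{k\to\infty}[\Gamma_k(y)-\kappa_k]=S(y)$ for all $y\in D$.
\end{definition}

Neither notion depends on the normalisation of $\mu$.
Both are compatible with translations, so affine domains reduce to linear ones.
In \eqref{eq:OM} one may take $c=e^{S(y_0)}m_\mu(y_0,\cdot)$ for any $y_0\in\dom S$.
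This recovers the usual definition by ratios of small balls and allows us to assume that $c$ is bounded and non-decreasing.
For $D=X$ one speaks of an exhaustive Onsager-Machlup function \cite{LST26}.

\begin{lemma}\label{lem:Abel}
If \eqref{eq:OM} holds and $e^{-\kappa_k}=\frac k2\int_0^\infty e^{-kt/2}c(t)\dd t$, then $F_k-\kappa_k\to S$ pointwise on $D$.
\end{lemma}
\begin{proof}
We have $e^{-F_k(y)}=\frac k2\int_0^\infty e^{-kt/2}m_\mu(y,t)\dd t$.
For fixed $\delta>0$, the range $t>\delta$ contributes $O(e^{-k\delta/2})$ to either integral.
This is negligible compared with $e^{-\kappa_k}\ge c(\delta/2)e^{-k\delta/4}$.
Apply \eqref{eq:OM} on the remaining range and let $\delta\to0$.
\end{proof}

\subsection{Functions of the First Baire Class}
A function $S:D\to(-\infty,\infty]$ is of the \textbf{first Baire class} if it is the pointwise limit of a sequence of real functions on $D$ that are continuous for the metric of $X$.
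Lower semicontinuous functions are of this kind.
By Lemma~\ref{lem:Abel}, so is every Onsager-Machlup function.
The next fact is classical.

\begin{lemma}\label{lem:Lip}
A function $S$ of the first Baire class on $D$ is the pointwise limit on $D$ of bounded Lipschitz functions on $X$.
\end{lemma}
\begin{proof}
Let $V_i:D\to[-\pi/2,\pi/2]$ be continuous with $V_i\to\arctan S$.
By semicontinuity there are Lipschitz functions with $f_{m,n}\nearrow\sup_{i\ge m}V_i$ and $g_{m,n}\searrow\inf_{i\ge m}V_i$ as $n\to\infty$.
Set $h_n=\max_{m\le n}\min\{f_{1,n},\dots,f_{m,n},g_{m,n}\}$.
For every $m$,
\[
\inf_{i\ge m}V_i\le\liminf_{n\to\infty}h_n\le\limsup_{n\to\infty}h_n\le\sup_{i\ge m}V_i\,,
\]
so $h_n\to\arctan S$.
Extend $h_n$ to a Lipschitz function on $X$, truncate at $\pm(\pi/2-1/n)$ and apply $\tan$.
\end{proof}

The following lemma changes an Onsager-Machlup function on a null set.
It is a relative of the theorem of Petruska and Laczkovich \cite{PL74} that, on a Lebesgue null set, every function of the first Baire class agrees with a derivative.

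\begin{lemma}\label{lem:modify}
Let $\mu$ be a measure, $Y$ a $\mu$-null set and $c$ a positive non-decreasing function.
For $n\ge0$, let $U_n$ be a bounded Lipschitz function and $\tau_n>0$.
Then there are $\theta_n>0$ with the following property.
Let $X=O_0\supseteq O_1\supseteq\dots\supseteq Y$ be open sets with $\mu(O_n)\le\theta_n$ for $n\ge1$, and let $U=U_n$ on $O_n\setminus O_{n+1}$.
Then $\mu'=e^{-U}\mu$ is a finite measure equivalent to $\mu$, and as $t\searrow0$:
\begin{enumerate}[(i)]
\item If $y\in Y$, $m_\mu(y,t)/c(t)\to f<\infty$ and $U_n(y)\to u\in(-\infty,\infty]$, then $m_{\mu'}(y,t)/c(t)\to fe^{-u}$.
\item If $y\in X$, $m_\mu(y,t)/c(t)\to0$ and $\lim_n\sup_{t\le\tau_n}e^{-U_n(y)}m_\mu(y,t)/c(t)=0$, then $m_{\mu'}(y,t)/c(t)\to0$.
\end{enumerate}
\end{lemma}
Such sets $O_n$ always exist by outer regularity.
\begin{proof}
Let $L_n\ge1$ be an increasing sequence of bounds for $\sup|U_n|$ and the Lipschitz constant of $U_n$.
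Decreasing $\tau_n$, we may assume that $\tau_n\searrow0$ and $L_n\sqrt{\tau_n}\to0$.
Put $\theta_n=2^{-n}e^{-L_n}c(\tau_n)$.
Then $U$ is defined almost everywhere and $\mu'$ is finite.
For $t\in(\tau_{b+1},\tau_b]$, both $\mu(O_{b+1})$ and $\mu'(O_{b+1})$ are at most $2^{-b}c(t)$.
On the closed ball $B$ of radius $\sqrt t$ around $y$ we have $|U_n-U_n(y)|\le L_b\sqrt{\tau_b}$ for all $n\le b$.
Hence,
\[
m_{\mu'}(y,t)=(1+o(1))\sum_{n\le b}e^{-U_n(y)}\mu(B\cap O_n\setminus O_{n+1})+o(c(t))\,.
\]
If $y\in Y$, then $B$ eventually lies in any fixed $O_n$, so only large indices contribute.
The masses in the sum add up to $m_\mu(y,t)-o(c(t))$, which gives $(i)$.
In case $(ii)$, bound the sum by $\max_{n\le b}e^{-U_n(y)}m_\mu(y,t)$.
The first hypothesis controls each fixed $n$.
The second controls all large $n\le b$, since $t\le\tau_n$ for these.
\end{proof}

\subsection{Embedded Spaces}
An \textbf{embedded space} is a Banach space $E\subseteq X$ with continuous inclusion.
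Its \textbf{Kolmogorov widths} are
\[
d_n(E)=\inf_{\dim V\le n}\ \sup_{\norm{y}_E\le1}\ \inf_{v\in V}\norm{y-v}\,,
\]
where $V$ runs over subspaces of $X$.
We call $E$ \textbf{unconditional} if, for some orthonormal basis of $X$, the sign changes $y\mapsto\sum_i\pm y_ie_i$ are uniformly bounded operators on $E$.
Periodic Besov spaces in $L^2$ are unconditional by their wavelet description.
So is every embedded Hilbert space $H$: if $\iota$ is the inclusion, choose bases of the kernel of $\iota\iota^*$ and of its spectral subspaces for the intervals $(2^{j},2^{j+1}]$, $j\in\mathbb{Z}$.
If $H$ is dense and $\iota$ is compact, there are an orthonormal basis of $X$ and positive numbers $a_i\searrow0$ with
\begin{equation}\label{eq:H}
\norm{y}_H^2=\sum_iy_i^2/a_i^2\,,\qquad d_n(H)=a_{n+1}\,.
\end{equation}

For a measure $\mu$, let $\mu_k$ be the probability measure proportional to $e^{-k\norm{x}^2/2}\mu$ and let $v_k=\int\norm{x}^2\dd\mu_k$.
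If $\mu$ is normalised, then $\Ent(\mu_k|\mu)\ge0$ gives $kv_k/2\le F_k(0)\le kt/2-\ln m_\mu(0,t)$ for all $t>0$.
Consequently,
\begin{equation}\label{eq:vk}
\lim_{k\to\infty}v_k=0\qquad\text{if $0$ lies in the support of $\mu$}\,.
\end{equation}
On the other hand, bounds on $F_k$ force $\mu_k$ to spread out.

\begin{lemma}\label{lem:spread}
Let $E$ be an embedded space and $C,r,k_0>0$.
Suppose that $|F_k(y)-F_k(0)|\le C$ whenever $\norm{y}_E\le r$ and $k\ge k_0$.
Then there are $B,p>0$ such that
\[
\mu_k\{x:\sqrt k\ip{x}{w}>1\}\ge p
\]
for all $k\ge k_0$ and $w\in E$ with $\norm{w}=1$ and $B\norm{w}_E^2\le k$.
\end{lemma}
\begin{proof}
For every $y\in X$,
\begin{equation}\label{eq:mgf}
\int e^{k\ip{x}{y}}\dd\mu_k(x)=\exp\left[\frac k2\norm{y}^2-F_k(y)+F_k(0)\right].
\end{equation}
Choose $\lambda>0$ with $e^{\lambda^2/2-C}\ge e^\lambda+1$, and set $B=4\lambda^2/r^2$ and $V=\sqrt k\ip{\cdot}{w}$.
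We use \eqref{eq:mgf} at $\lambda w/\sqrt k$ and at $2\lambda w/\sqrt k$.
By the Cauchy-Schwarz inequality,
\[
1\le\int e^{\lambda V}\dd\mu_k-e^\lambda\le\int_{\{V>1\}}e^{\lambda V}\dd\mu_k\le\left(e^{2\lambda^2+C}\mu_k\{V>1\}\right)^{1/2}.\qedhere
\]
\end{proof}

\subsection{An Additional Dimension}
A random unit vector can imitate a direction orthogonal to all of $X$, to any prescribed accuracy.
Similar effects of high-dimensional blocks underlie Preiss' counterexample to the density theorem \cite{Pre81}.

\begin{lemma}\label{lem:height}
Fix an orthonormal basis of $X$, a number $\delta\in(0,1)$ and a non-decreasing function $\beta:(0,1]\to(0,\infty)$.
There is a random unit vector $\xi$ with $\sup_Nn^{0}N\norm{Q_N\xi}^2=\infty$ such that, for all $z\in X$ and $t\in(0,1]$,
\[
\int_\delta^1\left|\PP\{\norm{z+\sqrt s\,\xi}^2\le t\}-\one\{\norm{z}^2+s\le t\}\right|\dd s\le\beta(t)\,.
\]
\end{lemma}
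\begin{proof}
We may assume that $\beta\le1$.
For $l\ge1$ put $r_l=2^{-l-1}\delta$ and choose disjoint finite sets $I_l$ of integers exceeding $4^l$ with $|I_l|\ge64/\beta(r_{l+1})^2$.
Let the $\xi_l$ be independent and uniform on $\{\pm e_i:i\in I_l\}$, and let $\xi=\sum_l2^{-l/2}\xi_l$.
Then $\norm{\xi}=1$ and $N\norm{Q_N\xi}^2\ge2^l$ for $N=4^l$.

Let $t\in[r_{l+1},r_l)$, so that the indicator vanishes.
Two points $\sqrt s\,\xi$ with different values of $\xi_l$ have squared distance at least $2^{1-l}\delta>4t$.
They cannot lie in a common ball of radius $\sqrt t$, so the probability is at most $1/|I_l|\le\beta(t)$.

Now let $t\in[r_1,1]$.
Both terms vanish unless $\norm{z}\le2$.
For a given $\xi$, the two inequalities can disagree only if $|t-\norm{z}^2-s|\le2|\ip{z}{\xi}|$.
By Fubini's theorem, the integral is at most $4\EE|\ip{z}{\xi}|\le8\max_l|I_l|^{-1/2}\le\beta(t)$.
\end{proof}

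\section{Well-Posedness and the Flow Equation}
For $y\in\dom\Gamma_k$, we define the Hessian and its regularised inverse by
\begin{align*}
\Gamma_k''(y;z)&=\limsup_{\tau\to0}\tau^{-2}\left[\Gamma_k(y+\tau z)+\Gamma_k(y-\tau z)-2\Gamma_k(y)\right],\\
(\Gamma_k''(y)+k)^{-1}(\psi)&=\sup_{z\in X}\left[2\ip{\psi}{z}-\Gamma_k''(y;z)-k\norm{z}^2\right].
\end{align*}
The second line is the variational formula for the quadratic form of an inverse operator.

\begin{theorem}\label{thm:flow}
Let $\mu$ be any measure and $k>0$.
For every $y\in X$,
\begin{equation}\label{eq:primal}
\Gamma_k(y)=\inf\left\{\Ent(\rho|\mu)+\frac k2\int\norm{x-y}^2\dd\rho(x)\right\},
\end{equation}
where $\rho$ runs over the probability measures with mean $y$.
In particular, $\dom\Gamma_k$ does not depend on $k>0$.
For $y\in\dom\Gamma_k$ the following hold:
\begin{enumerate}[(i)]
\item Problem \eqref{eq:primal} is Tikhonov well-posed: it has a minimiser $\nu$, and $\int(1+\norm{x}^2)\dd|\rho_n-\nu|\to0$ for every minimising sequence $(\rho_n)$.
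\item Let $T=\ln(\mathrm{d}\nu/\mathrm{d}\mu)+k\norm{\cdot}^2/2$. If $|h|\le1$, $\int h\dd\nu=0$ and $z_h=\int xh(x)\dd\nu(x)$, then
\[
0\le W_k^*(y+z_h)-W_k^*(y)-\int Th\dd\nu\le\int h^2\dd\nu\,.
\]
\item $\Gamma_k(y)$ is differentiable in $k$ and, for every orthonormal basis, satisfies Wetterich's equation
\[
\partial_k\Gamma_k(y)=\frac12\sum_i(\Gamma_k''(y)+k)^{-1}(e_i)\,.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Statement $(ii)$ is a Fréchet counterpart of the differentiability property studied in \cite{FZ25}, with directions taken relative to $\nu$.
In \cite{Zie25}, the flow equation is obtained for more general regulators, under integrability conditions and on the Lusin affine kernel.
\end{remark}

Formula \eqref{eq:primal} goes back to Donsker and Varadhan \cite{DV76} and the midpoint argument to Csiszár \cite{Csi75}.

\begin{proof}
Normalise $\mu$ and put $I(\rho)=\Ent(\rho|\mu)+\frac k2\int\norm{x}^2\dd\rho$.
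The sublevel sets of $I$ are convex, closed and uniformly integrable in $L^1(\mu)$, hence weakly compact.
The mean is weakly continuous on them because the second moments are bounded.
Thus $J(y)=\inf\{I(\rho):\rho\text{ has mean }y\}$ is attained when finite, and $J$ is convex and lower semicontinuous.
The Gibbs variational principle gives $J^*=W_k$.
Hence $J=W_k^*$, which is \eqref{eq:primal}.

$(i)$: Let $I(\rho_\pm)<\infty$, $\bar\rho=(\rho_++\rho_-)/2$ and $\rho_\pm=(1\pm u)\bar\rho$.
Then
\begin{equation}\label{eq:mid}
I(\rho_+)+I(\rho_-)-2I(\bar\rho)=\sum_\pm\int(1\pm u)\ln(1\pm u)\dd\bar\rho\ge\int u^2\dd\bar\rho\,.
\end{equation}
Applied to $\rho_n$ and $\nu$, this gives convergence in total variation.
Both summands of $I$ are lower semicontinuous and their sum converges, so the second moments converge.
Scheffé's lemma yields the claim.

$(ii)$: For $|\tau|\le1$, the measure $(1+\tau h)\nu$ has mean $y+\tau z_h$ and
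\begin{equation}\label{eq:perturb}
I((1+\tau h)\nu)=J(y)+\tau\int Th\dd\nu+\int(1+\tau h)\ln(1+\tau h)\dd\nu\,.
\end{equation}
So the convex function $\tau\mapsto J(y+\tau z_h)-J(y)-\tau\int Th\dd\nu$ vanishes at $0$ and is at most $\tau^2\int h^2\dd\nu$ on $[-1,1]$.
It is therefore non-negative.

$(iii)$: Note that $q(z)=\Gamma_k''(y;z)+k\norm{z}^2$ is the upper limit of the second difference quotients of $J$.
We claim that
\begin{equation}\label{eq:cov}
\sup_{z\in X}\left[2\ip{\psi}{z}-q(z)\right]=\int\ip{\psi}{x-y}^2\dd\nu(x)\,.
\end{equation}
By \eqref{eq:perturb}, $q(z_h)\le\int h^2\dd\nu$ for every bounded $h$ of mean zero.
Letting $h\to\ip{\psi}{\cdot-y}$ in $L^2(\nu)$ proves ``$\ge$''.
Conversely, let $q(z)<\infty$ and let $\rho_\pm$ be the minimisers at $y\pm\tau z$ for small $\tau$.
Then $\bar\rho$ has mean $y$, and \eqref{eq:mid} gives
\[
2[I(\bar\rho)-J(y)]+\int u^2\dd\bar\rho\le\tau^2(q(z)+o(1))\,.
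\]
Thus $\bar\rho$ is minimising as $\tau\to0$.
Since $\tau\ip{\psi}{z}=\int\ip{\psi}{x-y}u\dd\bar\rho$, we have
\[
2\ip{\psi}{z}\le\int\ip{\psi}{x-y}^2\dd\bar\rho+\tau^{-2}\int u^2\dd\bar\rho\,,
\]
and ``$\le$'' follows from $(i)$.

Finally, let $\nu_l$ be the minimiser for the parameter $l$ and $V_l=\int\norm{x-y}^2\dd\nu_l$.
By \eqref{eq:primal},
\[
(l-k)V_l/2\le\Gamma_l(y)-\Gamma_k(y)\le(l-k)V_k/2\,.
\]
As $V_l\le2\Gamma_l(y)/l$ is bounded near $k$, the measures $\nu_l$ are minimising for the parameter $k$ as $l\to k$.
By $(i)$, $V_l\to V_k$, whence $\partial_k\Gamma_k(y)=V_k/2$.
It remains to sum \eqref{eq:cov} over $\psi=e_i$.
\end{proof}

\section{The Onsager-Machlup Case}
\begin{theorem}\label{thm:OM}
Let $E$ be an embedded space and $S:E\to\R$.
Consider the statements:
\begin{enumerate}[(i)]
\item $S$ is of the first Baire class and $d_n(E)=o(n^{-1/2})$.
\item There is a measure that has $S$ as an Onsager-Machlup function on $E$.
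\item $S$ is of the first Baire class, and there are $B>0$ and, for all large $k$, positive trace class operators $A_k$ on $X$ such that
\begin{equation}\label{eq:A}
\tr A_k=o(k)\qquad\text{and}\qquad\norm{y}^2\le\ip{A_ky}{y}+\frac Bk\norm{y}_E^2\quad\text{for all }y\in E\,.
\end{equation}
\end{enumerate}
We always have $(i)\implies(ii)\implies(iii)$.
If $E$ is unconditional, all three are equivalent.
\end{theorem}

\begin{remark}
The main work is to construct a measure whose Onsager-Machlup function on $E$ is zero.
Take Lebesgue measure on an $N$-dimensional subspace that approximates $E$ well, and add the extra dimension of Lemma~\ref{lem:height} with weight $e^{ks/2}$.
This gives nearly equal mass to balls centred in $E$.
To keep the total mass small, we retain only a thin shell around a subspace of dimension $M\approx k^{2/3}$.
Each shell serves a short range of radii, and $k$ increases slowly from one shell to the next.
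\end{remark}

\begin{proof}
$(ii)\implies(iii)$:
By Lemma~\ref{lem:Abel}, $S$ is of the first Baire class and the closed sets
\begin{equation}\label{eq:Baire}
\{y\in E:|F_k(y)-\kappa_k|\le j\text{ for all }k\ge j\}\,,\qquad j\in\mathbb{N}\,,
\end{equation}
cover $E$.
By Baire's theorem, one of them contains a ball of $E$.
Its centre lies in the support of $\mu$, and we translate it to the origin.
Now Lemma~\ref{lem:spread} applies.
Define $\ip{A_ky}{y}=\frac kp\int\ip{x}{y}^2\dd\mu_k(x)$.
Then $\tr A_k=kv_k/p=o(k)$ by \eqref{eq:vk}.
If $B\norm{y}_E^2\le k\norm{y}^2$, the lemma gives $\ip{A_ky}{y}\ge\norm{y}^2$.
Otherwise the inequality in \eqref{eq:A} is trivial.

$(iii)\implies(i)$ if $E$ is unconditional:
Let $\Lambda$ bound the norms of the sign changes.
Let $Q$ be the projection onto the coordinates with $\ip{A_ke_i}{e_i}\le1/2$.
Its kernel has dimension at most $2\tr A_k$.
Every sign change of $Qy$ is the average of two sign changes of $y$, so its $E$-norm is at most $\Lambda\norm{y}_E$.
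Inserting these vectors in \eqref{eq:A} and averaging over the signs, we get
\[
\norm{Qy}^2\le\frac12\norm{Qy}^2+\frac{B\Lambda^2}{k}\norm{y}_E^2\,.
\]
Given $\eta>0$, take $k=n/\eta$.
For large $n$ we have $2\tr A_k\le n$ and hence $nd_n(E)^2\le2B\Lambda^2\eta$.

$(i)\implies(ii)$:
It suffices to find a measure $\mu$ for which $E$ is a null set and a positive non-decreasing function $c$ with
\begin{equation}\label{eq:flat}
\lim_{t\searrow0}\frac{m_\mu(y,t)}{c(t)}=1\qquad\text{for all }y\in E\,.
\end{equation}
Indeed, Lemma~\ref{lem:Lip} provides $U_n\to S$, and Lemma~\ref{lem:modify}$(i)$ with $Y=E$ then gives the required measure.

\emph{Step 1: The scales.}
For each $j\ge0$ take a subspace of dimension at most $2^j$ that realises $d_{2^j}(E)$ up to $2^{-j}$.
Choose an orthonormal basis of $X$ such that, for each $j$, the span of the first $2^{j+2}$ vectors contains this subspace.
Then
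\[
\epsilon_N=\sup_{n\ge N}\ \sup_{\norm{y}_E\le1}n\norm{Q_ny}^2\searrow0\,.
\]
For $k\ge1$ put $M=M(k)=\lceil k^{2/3}\rceil$ and $N=N(k)=M+\lceil k\sqrt{\epsilon_M}\rceil$.
As $k\to\infty$, we have for every $y\in E$
\begin{equation}\label{eq:tails}
N/k\to0\,,\qquad k\norm{Q_Ny}^2\to0\,,\qquad\norm{Q_My}^2=O(k^{-2/3})\,.
\end{equation}
Let $\omega_n=\sup_{i\ge n}\sqrt{N(i^2)/i^2}$, which decreases to zero.
Let $k_1\le k_2\le\dots$ list the squares $n^2$ with $n\ge2$, where $n^2$ occurs $1+\lceil(\omega_{n-1}-\omega_n)n^{6/5}\rceil$ times.
Set
\[
\ell_j=k_j^{-3/5}\,,\qquad t_j=\sum_{i\ge j}\ell_i\,.
\]
The series converges and $\ell_{j+1}/\ell_j\to1$, so $\ell_j=o(t_j)$.
If $k_j=n^2$, then $t_j\ge\omega_n$ and therefore
\begin{equation}\label{eq:room}
N(k_j)/k_j\le t_j^2\,.
\end{equation}
Let $K(u)=k_j$ for $u\in(t_{j+1},t_j]$ and $K(u)=0$ for $u>t_1$, and define
\[
c(t)=\exp\left[-\frac12\int_t^\infty K(u)\dd u\right].
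\]
For $j\ge2$, let $\chi_j$ be the tent function with support $[t_{j+1},t_{j-1}]$ and $\chi_j(t_j)=1$.
Its Lipschitz constant is $1/\ell_j$, and $\sum_j\chi_j(t)=1$ for small $t>0$.

From now on $j$ is large and we write $k,\ell,M,N$ for $k_j,\ell_j,M(k_j),N(k_j)$.
The constants $C$ may depend on the point $y\in E$ under consideration, but not on $j$ or $t$.

From one interval to the next, $\sqrt K$ changes by at most one, and the intervals on which $K\le2k$ have length at least $\ell/2$.
Counting intervals outwards from $t_j$, we find for $|u-t_j|\le k^{-1/4}$ that
\[
|\sqrt{K(u)}-\sqrt k|\le2+2|u-t_j|/\ell=O(k^{7/20})\,.
\]
In this range, therefore, $k/2\le K(u)\le2k$ and $|K(u)-k|\le C\sqrt k(1+|u-t_j|/\ell)$.
Integration yields
\begin{equation}\label{eq:c}
\left|\ln\frac{c(t_j)e^{k(t-t_j)/2}}{c(t)}\right|\le Ck^{-1/10}(1+r^2)\qquad\text{if }t=t_j+r\ell\text{ and }|r|\ell\le k^{-1/4}\,,
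\end{equation}
and also
\begin{equation}\label{eq:growth}
c(t_j+k^{-1/4})\ge c(t_j)\exp[k^{3/4}/4]\,.
\end{equation}

\emph{Step 2: The shells.}
Let $\Omega_j=\{x\in P_NX:\norm{P_Mx}\le k,\ \norm{Q_Mx}^2\le t_j/4\}$.
Let $\sigma_j$ be the measure on $\Omega_j\times\R$ with Lebesgue density
\[
(x,s)\mapsto c(t_j)\left(\frac{k}{2\pi}\right)^{N/2}\frac k2\,e^{k(s-t_j)/2}\,\chi_j\left(s+\norm{Q_Mx}^2+\frac Mk\right).
\]
This density is bounded and, by \eqref{eq:room}, it vanishes unless $s\in[t_j/2,1]$.
Integrating first over $s$, then over $Q_Mx$ and finally over $P_Mx$, we obtain
\begin{equation}\label{eq:mass}
\sigma_j(\Omega_j\times\R)\le c(t_j)e^{k\ell}k^{M/2}(2k)^M\le c(t_j)\exp[Ck^{2/3}\ln k]\le\ell\,c(t_j+k^{-1/4})\,,
\end{equation}
where the last step uses \eqref{eq:growth}.
In particular, the total masses are summable.

Fix $y\in E$ and put $m_j(t)=\sigma_j\{(x,s):\norm{x-y}^2+s\le t\}$.
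We substitute $x=P_Ny+G/\sqrt k$ and $s=t-\norm{x-y}^2-\zeta$.
This gives
\begin{equation}\label{eq:mj}
m_j(t)=c(t_j)e^{k(t-t_j)/2}e^{-k\norm{Q_Ny}^2/2}\,\EE\left[\one_{\Omega_j}(x)\chi_j(t-\Delta)\right],
\end{equation}
where $G$ is a standard Gaussian vector in $P_NX$, $\zeta$ is an independent exponential variable of mean $2/k$ and, with $y'=(P_N-P_M)y$,
\begin{align*}
\Delta&=\norm{x-y}^2-\norm{Q_Mx}^2-\frac Mk+\zeta\\
&=\frac{\norm{P_MG}^2-M}{k}-\frac{2\ip{G}{y'}}{\sqrt k}-\norm{y'}^2+\norm{Q_Ny}^2+\zeta\,.
\end{align*}
By Bernstein's inequality, the first term of the last line exceeds $\delta$ in modulus with probability at most $2\exp[-\min\{k^2\delta^2/M,k\delta\}/C]$.
By \eqref{eq:tails}, the second term is Gaussian with variance $O(k^{-5/3})$ and the deterministic terms are $O(k^{-2/3})$.
Together with $\PP\{\zeta>\delta\}=e^{-k\delta/2}$, this shows that
\begin{equation}\label{eq:Delta}
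\PP\{|\Delta|\ge\delta\}\le C\exp[-k^{5/4}\delta^2/C]\qquad\text{for }0\le\delta\le k^{-1/4}\,.
\end{equation}
Note that $k^{5/4}\ell^2=k^{1/20}$.

\emph{Step 3: Summation.}
Write $t=t_j+r\ell$.
There are four cases.
\begin{enumerate}[(a)]
\item Let $|r|\le4$.
By \eqref{eq:Delta}, $\Delta/\ell\to0$ in probability.
By \eqref{eq:tails} and \eqref{eq:room}, $\EE\norm{Q_Mx}^2\le Ct_j^2$ and $\EE\norm{P_Mx}^2\le C$, so $\PP\{x\in\Omega_j\}\to1$.
Hence \eqref{eq:tails}, \eqref{eq:c} and \eqref{eq:mj} give $m_j(t)/c(t)=\chi_j(t)+o(1)$ as $j\to\infty$, uniformly in $r$.
\item Let $|r|>4$ and $|r|\ell\le k^{-1/4}$.
Then $\chi_j(t-\Delta)=0$ unless $|\Delta|\ge|r|\ell/2$.
By \eqref{eq:c} and \eqref{eq:Delta},
\[
m_j(t)/c(t)\le C\exp\left[Ck^{-1/10}r^2-k^{1/20}r^2/C\right]\le\ell\,.
\]
\item Let $t<t_j-k^{-1/4}$.
On $\Omega_j$ we have $\Delta\ge-2\norm{Q_Mx}\norm{Q_My}-M/k\ge-Ck^{-1/3}$.
Thus $t-\Delta<t_{j+1}$ and $m_j(t)=0$.
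\item Let $t>t_j+k^{-1/4}$.
Then $m_j(t)\le\ell\,c(t)$ by \eqref{eq:mass}.
\end{enumerate}
Each fixed $m_j(t)$ vanishes for $t<t_j/2$, so only indices beyond an arbitrarily large $j_1$ matter as $t\searrow0$.
For a given $t$, at most ten of them fall under (a), because $\ell_{j+1}/\ell_j\to1$, and these include all indices with $\chi_j(t)>0$.
The others contribute at most $c(t)\sum_{j\ge j_1}\ell_j$.
Consequently, $\sum_jm_j(t)/c(t)\to1$.

\emph{Step 4: Return to $X$.}
We have $\sigma_j\le\pi_j\otimes\mathrm{d}s$ for some finite measure $\pi_j$ on $X$.
Take $\xi$ from Lemma~\ref{lem:height} with $\delta=t_j/2$ and $\beta(t)=2^{-j}tc(t)/\pi_j(X)$.
Let $\mu^j$ be the image of the product of $\sigma_j$ and the law of $\xi$ under $(x,s,\xi)\mapsto x+\sqrt s\,\xi$.
Then
\[
|m_{\mu^j}(y,t)-m_j(t)|\le2^{-j}tc(t)\qquad\text{for }t\le1\,.
\]
Let $\mu$ be the sum of the $\mu^j$ over all $j$ from an index onwards that is large enough for \eqref{eq:mass} and the stated range of $s$.
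This index does not depend on $y$.
Then $\mu$ is finite and satisfies \eqref{eq:flat}.
It is concentrated on the points $z$ with $\sup_nn\norm{Q_nz}^2=\infty$, none of which lies in $E$.
\end{proof}

\section{The Wetterich Case}
In this section $H$ is a dense embedded Hilbert space.
If the embedding is Hilbert-Schmidt, let $\gamma$ be the Gaussian measure under which the coordinates in \eqref{eq:H} are independent and centred with variances $a_i^2$.
Its Cameron-Martin space is $H$, and $\gamma(H)=0$.

\begin{theorem}\label{thm:Gauss}
Suppose that the embedding of $H$ is Hilbert-Schmidt.
Let $D\subseteq X$ and let $S:D\to(-\infty,\infty]$ be a proper function of the first Baire class with $\dom S\subseteq H$.
Then there is a probability measure equivalent to $\gamma$, with density in $L^2(\gamma)$, for which $S$ is both an Onsager-Machlup function and a boundary value on $D$.
Such measures are dense in total variation among all probability measures that are absolutely continuous with respect to $\gamma$.
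\end{theorem}

\begin{remark}
For a density $e^{-U}$ with $U$ continuous on $X$, the Onsager-Machlup function is $U+\norm{\cdot}_H^2/2$ and determines the measure, see \cite{DLSV13} and, for the flow, \cite{Zie23}.
The theorem shows that nothing of this uniqueness survives without continuity.
\end{remark}

We use two standard facts \cite{Bog98}.
The Cameron-Martin formula states that the translate of $\gamma$ by $y\in H$ has density $\exp[\sum_ix_iy_i/a_i^2-\norm{y}_H^2/2]$.
Anderson's inequality gives $m_\gamma(y,t)\le m_\gamma(0,t)$ for all $y\in X$.

\begin{proof}
Let $c(t)=m_\gamma(0,t)$.
Translating by $P_ny$ and applying Anderson's inequality to the ball around $Q_ny$, we obtain
\begin{equation}\label{eq:Anderson}
\frac{m_\gamma(y,t)}{c(t)}\le\exp\left[-\frac12\norm{P_ny}_H^2+\frac{\sqrt t\,\norm{y}}{a_n^2}\right]\qquad\text{for all }y\in X\,.
\end{equation}
For $y\in H$, the Cameron-Martin formula and symmetry bound the ratio from below by $e^{-\norm{y}_H^2/2}$.
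So the ratio tends to this value on $H$ and to zero elsewhere.

Take $S_n\to S$ from Lemma~\ref{lem:Lip} and, for $n\ge1$, put
\[
U_n=S_n-\min\left\{\tfrac12\norm{P_n\,\cdot\,}_H^2,n\right\}\,,\qquad\tau_n=a_n^4/n\,.
\]
Let $U_0$ be any bounded Lipschitz function and $\tau_0=1$.
Apply Lemma~\ref{lem:modify} to $\gamma$ with $Y=H$ and call the result $\mu=e^{-U}\gamma$.
Part $(i)$ of the lemma gives \eqref{eq:OM} on $D\cap H$.
For $y\in D\setminus H$, \eqref{eq:Anderson} shows that
\[
\sup_{t\le\tau_n}e^{-U_n(y)}\frac{m_\gamma(y,t)}{c(t)}\le e^{-S_n(y)+\norm{y}/\sqrt n}\to0\,,
\]
so part $(ii)$ applies.
Thus $S$ is an Onsager-Machlup function of $\mu$ on $D$.
This remains true if the $\theta_n$ are decreased.

Let $Z_k=\int e^{-k\norm{x}^2/2}\dd\gamma$ and let $\Gamma_k$ be the effective average action of $\mu$.
Lemma~\ref{lem:Abel} and $\Gamma_k\ge F_k$ yield
\begin{equation}\label{eq:liminf}
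\liminf_{k\to\infty}\left[\Gamma_k(y)+\ln Z_k\right]\ge S(y)\qquad\text{for all }y\in D\,.
\end{equation}
For the opposite inequality, let $L_n$ be as in the proof of Lemma~\ref{lem:modify}, and let $\gamma_k=Z_k^{-1}e^{-k\norm{x}^2/2}\gamma$.
By \eqref{eq:vk}, $\delta_k=\int\norm{x}\dd\gamma_k\to0$.
Choose integers $b(k)\to\infty$ with $L_{b(k)}\delta_k\to0$.
For each $n$ the set $\{k:b(k)<n\}$ is bounded, so we may assume that
\begin{equation}\label{eq:theta}
L_n\sqrt{\theta_n}\le2^{-n}Z_k\qquad\text{whenever }b(k)<n\,.
\end{equation}

Fix $y\in\dom S$ and let $\nu_k$ be the translate of $\gamma_k$ by $y$.
It has mean $y$, and $\Ent(\nu_k|\gamma)=\Ent(\gamma_k|\gamma)+\norm{y}_H^2/2$ by the Cameron-Martin formula.
Inserting $\nu_k$ in \eqref{eq:primal} gives
\begin{equation}\label{eq:limsup}
\Gamma_k(y)+\ln Z_k\le\frac12\norm{y}_H^2+\int U\dd\nu_k\,.
\end{equation}
By the Cauchy-Schwarz inequality, $\nu_k(O_n)\le Z_k^{-1}e^{\norm{y}_H^2/2}\sqrt{\theta_n}$.
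Let $n(x)=n$ on $O_n\setminus O_{n+1}$ and $u=\lim_nU_n(y)=S(y)-\norm{y}_H^2/2$.
We treat the cases $n(x)\le b(k)$ and $n(x)>b(k)$ separately and use \eqref{eq:theta} in the latter.
This gives
\[
\int|U-u|\dd\nu_k\le\int|U_{n(x)}(y)-u|\dd\nu_k(x)+L_{b(k)}\delta_k+2^{1-b(k)}e^{\norm{y}_H^2/2}\,.
\]
Every $O_n$ is a neighbourhood of $y$ and $\nu_k$ concentrates at $y$, so the right-hand side tends to zero.
By \eqref{eq:liminf} and \eqref{eq:limsup}, $S$ is a boundary value of $\mu$ on $D$.

Finally, if the $\theta_n$ are small enough, $e^{-U}$ is arbitrarily close to $e^{-U_0}$ in $L^2(\gamma)$.
The functions $e^{-U_0}$ are dense in the positive cone of $L^1(\gamma)$.
Normalising $\mu$ completes the proof.
\end{proof}

The hypothesis on the embedding cannot be weakened.

\begin{theorem}\label{thm:HS}
A function $S:H\to\R$ of the first Baire class is a boundary value on $H$ of some measure if and only if the embedding of $H$ is Hilbert-Schmidt.
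For $S:X\to(-\infty,\infty]$ with $\dom S=H$, the following are equivalent:
\begin{enumerate}[(i)]
\item $S$ is an Onsager-Machlup function on $X$ of some measure.
\item $S$ is of the first Baire class and a boundary value on $X$ of some measure.
\item $S$ is of the first Baire class and the embedding of $H$ is Hilbert-Schmidt.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:Gauss} provides all the required measures.
It remains to derive the Hilbert-Schmidt property in two situations.

\emph{A probability measure $\mu$ has a real boundary value on $H$.}
By Theorem~\ref{thm:flow}, $W_1^*$ is then finite on $H$.
Being convex and lower semicontinuous, it is bounded above by some $C$ on a ball $\{\norm{y}_H\le r\}$.
With $\iota:H\to X$ the inclusion, Fenchel's inequality gives
\[
r\norm{\iota^*\phi}_H\le C+W_1(\phi)\qquad\text{for all }\phi\in X\,.
\]
Let $G$ be a standard Gaussian vector in $P_nX$, for any orthonormal basis.
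By Jensen's inequality,
\[
\EE W_1(G)\le\ln\int e^{(\norm{P_nx}^2-\norm{x}^2)/2}\dd\mu(x)\le0\,.
\]
Since $\EE\norm{\iota^*G}_H^4\le3(\EE\norm{\iota^*G}_H^2)^2$, Hölder's inequality yields
\[
\sum_{i\le n}\norm{\iota^*e_i}_H^2=\EE\norm{\iota^*G}_H^2\le3(\EE\norm{\iota^*G}_H)^2\le3C^2/r^2\,.
\]
Hence $\iota$ is Hilbert-Schmidt.

\emph{Statement $(i)$ holds for a measure $\mu$.}
By Theorem~\ref{thm:OM}, the embedding is compact and $na_n^2\to0$ in the notation of \eqref{eq:H}.
By Lemma~\ref{lem:Abel}, the closed sets $\{y\in X:F_k(y)-\kappa_k\ge-j\text{ for all }k\ge j\}$ cover $X$.
One of them therefore contains a non-empty open subset of $X$, which meets $H$.
Inside the intersection we find a ball of $H$ contained in one of the sets \eqref{eq:Baire}.
After translating its centre to the origin, Lemma~\ref{lem:spread} applies with constants $B$ and $p$.
In addition, \eqref{eq:mgf} gives $C,\delta>0$ such that, for all large $l$,
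\begin{equation}\label{eq:subgauss}
\int e^{l\ip{x}{y}}\dd\mu_l(x)\le e^{l\norm{y}^2/2+C}\qquad\text{whenever }\norm{y}\le\delta\,.
\end{equation}
Put $R=9/p^2$, $l=Rk$ and $n=n(k)=|\{i:ka_i^2\ge B\}|$, so that $n(k)=o(k)$.
Let $\Phi(x)=\sqrt l\sum_{i\le n}|x_i|$.
By Lemma~\ref{lem:spread}, $\int\Phi\dd\mu_k\ge np\sqrt R=3n$.
For large $k$, the $2^n$ vectors $l^{-1/2}\sum_{i\le n}\pm e_i$ have norm at most $\delta$.
Summing \eqref{eq:subgauss} over them, we get $\int e^\Phi\dd\mu_l\le2^ne^{n/2+C}$.
Therefore,
\begin{align*}
n(k)-C&\le\int\Phi\dd\mu_k-\ln\int e^\Phi\dd\mu_l\le\Ent(\mu_k|\mu_l)\\
&\le\Ent(\mu_k|\mu_l)+\Ent(\mu_l|\mu_k)=\frac{l-k}{2}(v_k-v_l)\,.
\end{align*}
Divide by $k$ and sum over $k=R^j$ for all large $j$.
The right-hand side telescopes, so $\sum_jn(R^j)R^{-j}<\infty$.
Each large index $i$ contributes at least $a_i^2/(BR)$ to this sum.
Hence $\sum_ia_i^2<\infty$.
\end{proof}

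\section{Examples}
We close with three applications.

\begin{example}
Let $X$ be the Sobolev space $H^{-\sigma}(\mathbb{T}^d)$ with $\sigma\ge0$ and let $H=H^1(\mathbb{T}^d)$, so that $a_n\asymp n^{-(1+\sigma)/d}$.
For $m,\lambda>0$, consider
\[
S(\phi)=\int_{\mathbb{T}^d}\left(\frac12|\nabla\phi|^2+\frac{m^2}{2}\phi^2+\lambda\phi^4\right)\dd x\,,
\]
extended by $\infty$ outside $H$.
By Rellich's theorem and Fatou's lemma, $S$ is lower semicontinuous on $X$.
Let $\sigma>d/2-1$.
By Theorems~\ref{thm:flow} and~\ref{thm:Gauss}, there is a probability measure whose effective average action solves Wetterich's equation and has boundary value $S$ on $X$.
Its Onsager-Machlup function is $S$ as well.
This holds in every dimension, although the continuum limits of the lattice $\phi^4$ model are Gaussian for $d\ge4$ \cite{Aiz82,Fro82,AD21}.

Even stability is not needed.
A function that is continuous for the norm of $H$ is the pointwise limit of its compositions with $P_n$, so it is of the first Baire class on $H$.
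For $d\le4$, Theorem~\ref{thm:Gauss} thus applies with $D=H$ to $\lambda<0$ as well.
By contrast, if $\sigma\le d/2-1$, no real function on $H$ is an Onsager-Machlup function or a boundary value of a measure on $X$.

We do not claim that our measures are reflection positive or have a Markov property.
The example shows that a criterion for triviality must use structure beyond the flow equation and its pointwise boundary value.
\end{example}

\begin{example}
Lassas and Siltanen \cite{LS04} showed that the standard discretisations of the total variation prior do not lead to an edge-preserving Bayesian model in the limit.
Theorem~\ref{thm:OM} rules out every construction on $L^2$ that would have the total variation as its Onsager-Machlup function.

Let $X=L^2(\mathbb{T})$ with $\mathbb{T}=\R/\mathbb{Z}$, and let $E=W^{1,1}(\mathbb{T})$ with norm $\norm{y}_{L^1}+\norm{y'}_{L^1}$.
Take $n$ tent functions of height one on disjoint intervals of length $1/n$.
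They are orthogonal and satisfy $\norm{y}_E\le3$ and $\norm{y}^2=1/(3n)$.
If \eqref{eq:A} held, the choice $k=54Bn$ would give $\ip{A_ky}{y}\ge\norm{y}^2/2$ for each of them.
Then $\tr A_k\ge n/2=k/(108B)$, a contradiction.
So no measure on $L^2(\mathbb{T})$ has an Onsager-Machlup function that is finite on $W^{1,1}(\mathbb{T})$.

The space $L^2$ is the exact borderline.
For $\sigma>0$, choose $s\in(1/2-\sigma,1/2)$.
Functions of bounded variation lie in $H^s(\mathbb{T})$, whose embedding in $H^{-\sigma}(\mathbb{T})$ is Hilbert-Schmidt.
The total variation is lower semicontinuous on $H^{-\sigma}(\mathbb{T})$.
By Theorem~\ref{thm:Gauss}, it is the Onsager-Machlup function of a measure on that space.
\end{example}

\begin{example}
Let $H$ be given by \eqref{eq:H} with $a_n^{-2}=n\ln(n+1)$, and let $S=\norm{\cdot}_H^2/2$.
No Gaussian measure on $X$ has Cameron-Martin space $H$.
Nevertheless, by Theorem~\ref{thm:OM}, some probability measure on $X$ has $S$ as an Onsager-Machlup function on $H$.
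By Theorem~\ref{thm:HS}, $S$ is not the boundary value of any measure.
Hence there are classical actions, even quadratic ones, that belong to a measure but cannot be reached by the flow.
\end{example}

\end{document}
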